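\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]

\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\ar}{\mathcal{A}}
\newcommand{\kr}{\mathcal{K}}
\newcommand{\ur}{\mathcal{U}}
\newcommand{\xr}{\mathcal{X}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks[4]

\title{Weakly Coupled Mean Field Games with Major and Minor Agents: the Optimal Worst-Case Nash Error}
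\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the game of Huang and Tang with one major and $N$ minor agents. It has open-loop controls, dynamics affine in each agent's own state and control, convex and monotone costs, Lipschitz interactions of scalar form, and weak coupling. Huang and Tang obtained an $\mathcal{O}(N^{-1/2})$-Nash equilibrium. We determine the smallest error that any strategy profile can achieve, in the worst case over this class. If the minor agents' costs are also locally Lipschitz in the major agent's state, an $\mathcal{O}(N^{-2})$-Nash equilibrium exists for all large $N$. Conversely, we construct a single game in the class, with degenerate noise and nonsmooth Lipschitz interactions, which for all large $N$ has no $\epsilon$-Nash equilibrium at all with $\epsilon<cN^{-2}$. Its limiting problem is uniquely solvable. Both results hold under decentralized and under full information.

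\medskip
\noindent{\bf 2020 MR Subject Classification} 91A16, 91A15, 49N80, 93E20, 47H10
\end{abstract}

\section{Introduction}
On a complete probability space $(\Omega,\p)$, take independent one-dimensional Brownian motions $W^0,\dots,W^N$ and, independently of them, i.i.d.\ square integrable random variables $\xi^0,\dots,\xi^N$. Agent $0$ is the major agent and agents $1,\dots,N$ are the minor agents. Their states solve, on $[0,T]$,
\begin{align}
dX^0_t&=b^0(t,X^0_t,u^0_t,m^N_t)dt+\sigma^0(t,X^0_t,u^0_t,m^N_t)dW^0_t,\label{major}\\
dX^i_t&=b(t,X^i_t,u^i_t,m^N_t)dt+\sigma(t,X^i_t,u^i_t,m^N_t)dW^i_t+\tilde\sigma(t,X^i_t,u^i_t,m^N_t)dW^0_t,\label{minor}
\end{align}
where $X^i_0=\xi^i$ for all $i$ and $m^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}$. The costs to be minimized are
\begin{align}
J_0(u^0|u^{-0})&=\e\Big[\int_0^Tf^0(t,X^0_t,u^0_t,m^N_t)dt+g^0(X^0_T,m^N_T)\Big],\label{cost0}\\
J_i(u^i|u^{-i})&=\e\Big[\int_0^Tf(t,X^i_t,u^i_t,m^N_t,X^0_t)dt+g(X^i_T,m^N_T,X^0_T)\Big],\label{costi}
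\end{align}
where $u^{-i}$ lists the controls of the other agents. Agent $i$ chooses $u^i$ in the space $\ur_i$ of square integrable $\f^i$-progressive processes. Let $\f$ be the filtration generated by all initial states and Brownian motions; all filtrations are augmented. We treat two information structures.
\begin{itemize}
\item \emph{Decentralized information:} $\f^0$ is generated by $(\xi^0,W^0)$, and $\f^i$ by $(\xi^0,\xi^i,W^0,W^i)$.
\item \emph{Full information:} $\f^i=\f$ for $0\le i\le N$.
\end{itemize}

This model, with decentralized information, is due to Huang and Tang \cite{HT}. Under convexity, monotonicity and weak coupling they solved its limiting problem. For interactions of scalar form they derived from the solution an $\mathcal O(N^{-1/2})$-Nash equilibrium. We ask how far this error can be reduced when \emph{any} profile may be used, including profiles that depend on $N$ or treat the minor agents differently. The relevant quantity is
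\begin{equation}\label{eps}
\epsilon_N^*:=\inf_{(u^0,\dots,u^N)}\ \max_{0\le i\le N}\Big\{J_i(u^i|u^{-i})-\inf_{v\in\ur_i}J_i(v|u^{-i})\Big\}.
\end{equation}

Mean field games (MFGs) with a major agent go back to Huang \cite{MH}. Nourian and Caines \cite{NC} obtained the error $N^{-1/2}$ in a nonlinear model, Carmona and Zhu \cite{CZ} the error $N^{-1/(d+4)}$ in dimension $d$, and Carmona and Wang \cite{CW} the error $N^{-1/2}$ for finite state spaces. Each of these estimates concerns a particular profile built from the limiting problem. Two issues remain: (I) finding better profiles, and (II) finding a barrier that no profile can pass. We settle both, with matching orders.

Consider issue (I). Without a major agent, the error $N^{-1}$ was obtained by Basna, Hilbert and Kolokoltsov \cite{BHK} for finite state spaces and by Huang and Yang \cite{HY} for linear-quadratic models. We prove that $\epsilon_N^*\le CN^{-2}$ for large $N$, under the assumptions of \cite{HT} and a local Lipschitz condition on $(f,g)$ in $x^0$ (see Theorem~\ref{thm:upper}). In our profile, each agent optimizes while ignoring its own effect on the others. This idea is borrowed from the Wardrop equilibria of aggregative games. Paccagnan et al.\ \cite{PGP} studied these by monotone operator methods and showed that they are $\mathcal O(N^{-1})$-Nash. Strong convexity lets us square that error.

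Issue (II) is our main concern. Exact equilibria of large monotone games with $C^2$ data and uncontrolled noise are studied by Cirant, Jackson and Redaelli \cite{CJR}, while linear-quadratic games without exact open-loop equilibria appear in Sun and Yong \cite{SY}. In the present model the costs are continuous and coercive, and under decentralized information the minor agents can randomize privately using $W^i$. One might therefore expect discretization and Nash's theorem to give $\epsilon^*_N=0$. We show that this is false: one fixed game satisfying all our assumptions has $\epsilon_N^*\ge cN^{-2}$ for all large $N$ (see Theorem~\ref{thm:lower}). We know of no earlier lower bound that holds for all profiles in the finite game associated with a uniquely solvable stochastic differential MFG.

The obstruction is a lack of compactness. By a theorem of Lin and Sternfeld \cite{LS}, the unit ball of an infinite-dimensional Hilbert space has a Lipschitz self-map without approximate fixed points. We do not use that theorem, but we realize its phenomenon by best responses in \eqref{major}--\eqref{costi}. The construction rests on a feature of \cite{HT}: a minor agent's control multiplies both its own noise and the major agent's noise. When many minor agents use a control $\vartheta$, their mean records $\int\vartheta\,dW^0$ and their dispersion records $\int\vartheta^2dt$. The major agent feeds these statistics back to them. We arrange the feedback so that controls of size $1/N$ would have to solve, approximately, an equation which near time $0$ reads $z=1+\kappa|z|$ with $\kappa\ge2$.

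Section~\ref{sec:main} contains the assumptions and the main results. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{Notations}
We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $\lr^2_\f(0,T)$ for the space of square integrable $\f$-progressive processes. For processes, $\|v\|^2=\e\int_0^T|v_t|^2dt$, with inner product $\langle\cdot,\cdot\rangle$, and $\|Y\|_\sr^2=\e\sup_t|Y_t|^2$. For families indexed by the minor agents, $\|v\|_N^2=\frac1N\sum_{i=1}^N\|v^i\|^2$, and $\|Y\|_{\sr,N}$ is defined likewise. The space $\mathcal P_2(\br)$ carries the Wasserstein distance $W_2$, and $|m|_2=W_2(m,\delta_0)$. We set $[x]_K=(-K)\vee(x\wedge K)$ and $\sgn0=0$. The letter $Z$ denotes a standard normal variable.

\section{Problems, assumptions and main results}\label{sec:main}
\begin{definition}
A profile $\bu=(u^0,\dots,u^N)\in\prod_{i=0}^N\ur_i$ is an $\epsilon$-Nash equilibrium if $J_i(u^i|u^{-i})\le J_i(v|u^{-i})+\epsilon$ for all $0\le i\le N$ and $v\in\ur_i$.
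\end{definition}

\begin{problem}\label{pb1}
Find an $\epsilon$-Nash equilibrium of \eqref{major}--\eqref{costi} with $\epsilon$ of the smallest possible order in $N$.
\end{problem}

\begin{problem}\label{pb2}
Find a game in which no profile improves on that order.
\end{problem}

Fix $L\ge1$, constants $L_m,l_m,l_{x^0}\in[0,L]$ and constants $C_{f^0},C_f\ge L^{-1}$. All coefficients are Borel. Assumptions (H1)--(H5) restate those of \cite{HT}.

\textbf{(H1)} Each $\phi\in\{b^0,\sigma^0,b,\sigma,\tilde\sigma\}$ has the form $\phi_0(t,m)+\phi_1(t)x+\phi_2(t)u$, where $\phi_0(\cdot,\delta_0)$, $\phi_1$ and $\phi_2$ are bounded by $L$. The function $\phi_0$ is Lipschitz in $m$, with constant $l_m$ for $\phi=b^0,\sigma^0$ and constant $L_m$ for $\phi=b,\sigma,\tilde\sigma$.

\textbf{(H2)} The costs grow at most quadratically, and $f=f^1(t,x,u,x^0)+f^2(t,x,m,x^0)$. The gradients of $f^0,g^0$ in $(x^0,u^0)$ are $L$-Lipschitz in $(x^0,u^0)$ and $l_m$-Lipschitz in $m$. The gradients of $f^1,f^2,g$ in $(x,u)$ are $L$-Lipschitz in $(x,u,m)$ and $l_{x^0}$-Lipschitz in $x^0$. All these gradients are bounded by $L$ when the states and controls vanish and $m=\delta_0$.

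\textbf{(H3)} The functions $g^0$ and $f^0-C_{f^0}|u^0|^2$ are convex in $(x^0,u^0)$. The functions $g$, $f^2$ and $f^1-C_f|u|^2$ are convex in $(x,u)$.

\textbf{(H4)} For all $(t,x^0)$, for $\phi=f^2(t,\cdot,\cdot,x^0)$ and $\phi=g(\cdot,\cdot,x^0)$, and for every $\mu\in\mathcal P_2(\br^2)$ with marginals $m,m'$,
\[
\int_{\br^2}\big(\phi_x(x,m)-\phi_x(y,m')\big)(x-y)\,\mu(dx,dy)\ge0.
\]

\textbf{(H5)} Each of the functions $\phi_0$ in (H1), and each of $f^0,g^0,f,g$, is the integral against $m(dy)$ of a kernel that is $L$-Lipschitz in $y$. The kernels of the costs have the convexity properties in (H3).

We add one more assumption. It is not listed in \cite{HT}, but a bound of this kind is used there, in Case 2 of the proof of Theorem 4.3.

\textbf{(H6)} For $\phi=f,g$, replacing $x^0$ by $y^0$ changes $\phi$ by at most
\[
L\big(1+|x|+|u|+|m|_2+|x^0|+|y^0|\big)|x^0-y^0|,
\]
where the term $|u|$ is omitted for $g$.

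\medskip
The weak coupling condition of \cite{HT} is
\begin{equation}\label{weak}
L_mC_f^{-1}\vee l_{x^0}l_m\le\delta .
\end{equation}
Under (H1)--(H4) and \eqref{weak} with a suitable $\delta=\delta(L,T)>0$, the limiting problem has a unique solution \cite[Theorem 2.2]{HT}. Our answer to Problem~\ref{pb1} is the following.

\begin{theorem}\label{thm:upper}
There are positive constants $\delta,C,N_0$ depending only on $(L,T)$ with the following property. If (H1)--(H6) and \eqref{weak} hold, then under either information structure
\[
\epsilon_N^*\le \frac{C\,(1+\e|\xi^1|^2)}{N^2},\qquad N\ge N_0 .
\]
\end{theorem}

The next theorem answers Problem~\ref{pb2}.

\begin{theorem}\label{thm:lower}
There is a game with $T=3$ and bounded initial states, whose data do not depend on $N$, such that:
\begin{itemize}
\item[(i)] (H1)--(H6) hold with $L_m=l_{x^0}=0$, so that \eqref{weak} holds for every $\delta>0$;
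\item[(ii)] for some $c>0$ and $N_1$, under either information structure, $\epsilon_N^*\ge cN^{-2}$ for all $N\ge N_1$.
\end{itemize}
\end{theorem}

For this game, $\epsilon_N^*$ is therefore of exact order $N^{-2}$. The game has degenerate noise, and its interactions are Lipschitz but not differentiable. We claim no lower bound for uniformly elliptic models, for a fixed smooth model, or for closed-loop strategies.

Theorem~\ref{thm:upper} follows from Theorem~\ref{thm:wardrop}, and Theorem~\ref{thm:lower} from Theorem~\ref{thm:game}.

\section{Solvability of Problem~\ref{pb1}}\label{sec:upper}
In this section the information structure is either of the two, $C$ denotes constants depending only on $(L,T)$, and $M:=(1+\e|\xi^1|^2)^{1/2}$.

For $v\in\ur_i$, let $\kr_iv$ be the solution of agent $i$'s state equation with control $v$, with initial value $0$, and with the terms $\phi_0$ deleted. Then $\kr_i$ is linear and $\|\kr_iv\|_\sr\le C\|v\|$. Given a profile $\bu$ with states $X^0,\dots,X^N$ and empirical flow $m^N$, define for $i\ge1$ the frozen cost
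\[
\tilde J_i(v):=\e\Big[\int_0^Tf\big(t,X^i_t+(\kr_iv)_t,u^i_t+v_t,m^N_t,X^0_t\big)dt+g\big(X^i_T+(\kr_iv)_T,m^N_T,X^0_T\big)\Big].
\]
This is what the control $u^i+v$ would cost if $m^N$ and $X^0$ did not react. The major agent has no effect on $m^N$, and we put $\tilde J_0(v):=J_0(u^0+v|u^{-0})$. By (H3), the functionals $\tilde J_0-C_{f^0}\|\cdot\|^2$ and $\tilde J_i-C_f\|\cdot\|^2$ are convex.

Let $\ar_i(\bu)\in\ur_i$ be the gradient of $\tilde J_i$ at $0$. For $i\ge1$,
\begin{equation}\label{grad}
\langle\ar_i(\bu),v\rangle=\e\Big[\int_0^T\big(f_x\,(\kr_iv)_t+f_u\,v_t\big)dt+g_x\,(\kr_iv)_T\Big],
\end{equation}
with the derivatives evaluated along $(X^i,u^i,m^N,X^0)$. The formula for $i=0$ is analogous. We call $\bu$ a \emph{Wardrop profile} if $\ar_i(\bu)=0$ for all $0\le i\le N$.

\begin{proposition}\label{prop:wardrop}
There is $\delta>0$ depending only on $(L,T)$ such that, under (H1)--(H4) and \eqref{weak}, there is a unique Wardrop profile for every $N$. It satisfies $\|u^i\|+\|X^i\|_\sr\le CM$ for $0\le i\le N$.
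\end{proposition}

\begin{proof}
Let $\delta\le1$. Enlarging $l_m$ and $l_{x^0}$ within $[0,L]$, we may assume that $l_{x^0}l_m=\delta$. Then $\lambda:=l_{x^0}/l_m$ lies in $[\delta L^{-2},L^2\delta^{-1}]$, and $\lambda l_m=l_{x^0}=\sqrt{\delta\lambda}$. Give $\prod_i\ur_i$ the Hilbert norm whose square is $\lambda\|u^0\|^2+\|u\|_N^2$.

In the notation of Lemma~\ref{lem:mono} below, that lemma gives
\begin{align*}
\lambda\langle\Delta\ar_0,\Delta u^0\rangle+\frac1N\sum_{i=1}^N\langle\Delta\ar_i,\Delta u^i\rangle
&\ge 2C_{f^0}\lambda\alpha^2+\big((2-C_1\delta)C_f-C_1\delta\big)\beta^2-2C_1\sqrt{\delta\lambda}\,\alpha\beta\\
&\ge L^{-1}(\lambda\alpha^2+\beta^2),
\end{align*}
provided that $\delta$ is small in terms of $(L,T)$. So $\ar=(\ar_0,\dots,\ar_N)$ is strongly monotone, and by the same lemma it is Lipschitz. Hence $\bu\mapsto\bu-s\ar(\bu)$ is a contraction for small $s>0$. Its fixed point is the unique Wardrop profile, and its norm is at most $L$ times that of $\ar(0)$. It follows that
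\[
\|u^0\|+\|u\|_N+\|X^0\|_\sr+\|X\|_{\sr,N}\le CM,\qquad \e\sup_t|m^N_t|_2^2\le CM^2.
\]

Now fix $i\ge1$. The process $X^i-\kr_iu^i$ solves \eqref{minor} with control $0$ and the given flow $m^N$, so its $\sr$-norm is at most $CM$. By (H2), $\|\nabla\tilde J_i(-u^i)\|\le CM$. Since $\nabla\tilde J_i(0)=0$, strong convexity gives $2C_f\|u^i\|\le CM$. The bound on $X^i$ follows.
\end{proof}

\begin{theorem}\label{thm:wardrop}
Let (H1)--(H6) and \eqref{weak} hold, with $\delta$ as in Proposition~\ref{prop:wardrop}. There is $N_0$ depending only on $(L,T)$ such that the Wardrop profile is a $CM^2N^{-2}$-Nash equilibrium for $N\ge N_0$.
\end{theorem}

\begin{proof}
\textbf{Case 1 (the major agent deviates).} The functional $\tilde J_0$ is the true cost. It is convex with zero gradient at $0$, so no deviation is profitable.

\textbf{Case 2 (a minor agent deviates).} Let agent $i\ge1$ switch to $u^i+v$, and let $\hat X^j$ and $\hat m^N$ be the new states and flow. Put
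\[
R^j:=\hat X^j-X^j-\one_{\{j=i\}}\kr_iv\quad(0\le j\le N),\qquad
\varrho_t:=\frac1N\sum_{j=1}^N|\hat X^j_t-X^j_t|\le\frac{|(\kr_iv)_t|}N+\frac1N\sum_{j=1}^N|R^j_t| .
\]
Each $R^j$ starts from $0$ and solves a linear SDE with coefficients $\phi_1(t)R^j_t+\phi_0(t,\hat m^N_t)-\phi_0(t,m^N_t)$. By (H5), the last difference is at most $L\varrho_t$ in absolute value. Therefore
\[
\max_j\e\sup_{s\le t}|R^j_s|^2\le C\int_0^t\e\varrho_s^2\,ds\le\frac{C\|v\|^2}{N^2}+C\int_0^t\max_j\e|R^j_s|^2ds,
\]
and Gronwall's inequality gives $\max_j\|R^j\|_\sr+\|\varrho\|_\sr\le C\|v\|/N$.

To compare the true and the frozen cost, we use (H2) for the agent's own state, (H5) for the measure and (H6) for the major state. All arguments of $f$ and $g$ have $L^2$-norm at most $C(M+\|v\|)$. By the Cauchy--Schwarz inequality,
\[
\big|J_i(u^i+v|u^{-i})-\tilde J_i(v)\big|\le C(M+\|v\|)\big(\|R^i\|_\sr+\|R^0\|_\sr+\|\varrho\|_\sr\big)\le\frac{C_2}N(M+\|v\|)\|v\|,
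\]
with $C_2=C_2(L,T)$. Moreover $\tilde J_i(v)\ge J_i(u^i|u^{-i})+C_f\|v\|^2$, because $\ar_i(\bu)=0$. For $N\ge2LC_2$ we conclude that
\[
J_i(u^i+v|u^{-i})-J_i(u^i|u^{-i})\ge\frac{\|v\|^2}{2L}-\frac{C_2M}{N}\|v\|\ge-\frac{LC_2^2M^2}{2N^2}.\qedhere
\]
\end{proof}

We still owe the estimate used in Proposition~\ref{prop:wardrop}.

\begin{lemma}\label{lem:mono}
Let (H1)--(H4) hold. For two profiles $\bu$ and $\hat\bu$, write $\Delta$ for the differences of the corresponding quantities, and set $\alpha:=\|\Delta u^0\|$ and $\beta:=\|\Delta u\|_N$. There is $C_1$ depending only on $(L,T)$ such that $\|\Delta\ar_0\|+\|\Delta\ar\|_N\le C_1(\alpha+\beta)$ and
\begin{align}
\langle\Delta\ar_0,\Delta u^0\rangle&\ge2C_{f^0}\alpha^2-C_1l_m\alpha\beta,\label{mono0}\\
\frac1N\sum_{i=1}^N\langle\Delta\ar_i,\Delta u^i\rangle&\ge(2C_f-C_1L_m-C_1l_{x^0}l_m)\beta^2-C_1l_{x^0}\alpha\beta.\label{mono1}
\end{align}
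\end{lemma}

\begin{proof}
We have $W_2^2(\hat m^N_t,m^N_t)\le\frac1N\sum_{j=1}^N|\Delta X^j_t|^2$. With (H1), the usual estimates for SDEs then give
\begin{equation}\label{sde}
\|\Delta X\|_{\sr,N}\le C\beta,\qquad\big\|(\Delta X^i-\kr_i\Delta u^i)_i\big\|_{\sr,N}\le CL_m\beta,\qquad\|\Delta X^0\|_\sr\le C(\alpha+l_m\beta).
\end{equation}
The Lipschitz bound follows from \eqref{grad}, \eqref{sde} and (H2).

For \eqref{mono0}, first change only the minor controls. By \eqref{sde} with $\alpha=0$ and by (H2), this changes $\ar_0$ by at most $Cl_m\beta$. Then change $u^0$ and use the strong convexity of $J_0$.

For \eqref{mono1}, split the difference of $(f_x,f_u,g_x)$ for agent $i$ as $P^i+Q^i$. Here $P^i$ comes from changing $(X^i,u^i,m^N)$ with $X^0$ fixed, and $Q^i$ from then changing $X^0$. In mean square over $i$, their $L^2$-norms are at most $C\beta$ and $Cl_{x^0}(\alpha+l_m\beta)$, respectively. So the terms $Q^i$ contribute at least $-Cl_{x^0}(\alpha+l_m\beta)\beta$.

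In the contribution of the terms $P^i$, replace $\kr_i\Delta u^i$ by $\Delta X^i$. By \eqref{sde}, the error is at most $CL_m\beta^2$. After this replacement, $f^1$ contributes at least $2C_f\beta^2$ by (H3). The contributions of $f^2$ and $g$ are nonnegative by (H4), applied at each $(t,\omega)$ with $\mu=\frac1N\sum_i\delta_{(\hat X^i_t,X^i_t)}$.
\end{proof}

\section{Solvability of Problem~\ref{pb2}}\label{sec:lower}
We first find an equation without approximate solutions. We then put it in a form that a scalar major state can transmit, and build a game around it.

\subsection{An equation without approximate solutions}
By martingale representation, every $\zeta\in L^2(\f_1)$ can be written as
\begin{equation}\label{rep}
\zeta=\e[\zeta|\f_0]+\sum_{j=0}^N\int_0^1D^j_t\zeta\,dW^j_t,\qquad\sum_{j=0}^N\|D^j\zeta\|^2\le\|\zeta\|_2^2 .
\end{equation}
Processes on $[0,1]$ are extended by zero to later times. Under either information structure, $D^0\zeta$ can be chosen $\f^0$-progressive if $\zeta$ is $\f^0_1$-measurable.

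Let $\theta(z):=z+z^+$. This function is $2$-Lipschitz and positively homogeneous, and
\begin{equation}\label{theta}
\begin{gathered}
\theta(z)+\theta(-z)=|z|,\qquad\theta(z)^2+\theta(-z)^2=5z^2,\\
\theta(h-1)-2\theta(h)+\theta(h+1)=(1-|h|)^+.
\end{gathered}
\end{equation}
Let $\xr:=\br\times(\br\times[0,\infty))^5$, with coordinates $(B_0,B_1,A_1,\dots,B_5,A_5)$. For $\zeta=(\zeta_1,\dots,\zeta_5)\in L^2(\f_1)^5$, let $\Xi(\zeta)$ be the random point of $\xr$ with coordinates
\[
B_0=2W^0_1,\qquad B_k=\int_0^1\theta(D^0_t\zeta_k)\,dW^0_t,\qquad A_k=\int_0^1\theta(D^0_t\zeta_k)^2dt,\qquad1\le k\le5 .
\]
Since $\e B_k^2=\e A_k\le4\|\zeta_k\|_2^2$ for $k\ge1$, the laws of $\Xi(\zeta)$ are tight when $\zeta$ stays bounded in $L^2$.

\begin{definition}
A bounded continuous map $F:\xr\to\br^5$ is an obstruction if $\inf\|\zeta-F(\Xi(\zeta))\|_2>0$, the infimum being taken over all $N\ge1$ and all $\zeta\in L^2(\f_1)^5$.
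\end{definition}

\begin{proposition}\label{prop:obs}
An obstruction exists.
\end{proposition}

\begin{proof}
\textbf{Step 1 (a map with positive minimal displacement).} For $z\in\lr^2_\f(0,1)$ put
\begin{gather*}
y_t:=\int_0^t|z_s|dW^0_s,\qquad a_t:=\int_0^tz_s^2ds,\qquad h_t:=y_t^3-3a_ty_t,\\
V(z):=\int_0^1\big(1+4(1-|h_t|)^+|z_t|\big)dW^0_t .
\end{gather*}
We claim that there are absolute constants $c_0,K>0$ such that, for all $N$ and $z$,
\begin{equation}\label{disp}
\|D^0V(z)-z\|\ge c_0,\qquad\big\|V(z)-[V(z)]_K\big\|_2\le c_0/3 .
\end{equation}
By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, $y_t=\beta_{a_t}$ for a Brownian motion $\beta$ on an extension of the probability space. Define
\[
\tau:=1\wedge\inf\{t:|h_t|\ge\tfrac12\},\qquad\varsigma:=\inf\{r:|\beta_r^3-3r\beta_r|\ge\tfrac12\}.
\]
On $[0,\tau]$ we have $D^0_tV(z)-z_t\ge1+|z_t|$. On $\{\tau<1\}$ we have $a_\tau\ge\varsigma$. Hence
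\[
\|D^0V(z)-z\|^2\ge\e[\tau+a_\tau]\ge\e[1\wedge\varsigma]=:c_0^2>0 .
\]

By the same time change, $V(z)=W^0_1+4\Lambda_{a_1}$, where $\Lambda_s:=\int_0^s(1-|\beta_r^3-3r\beta_r|)^+d\beta_r$. The zeros of $x^3-3x$ are simple, so $\p(|Z^3-3Z|<s)\le Cs$. Consequently
\[
\e\sup_{s\ge0}\Lambda_s^2\le4\int_0^\infty\p\big(|Z^3-3Z|<r^{-3/2}\big)dr<\infty .
\]
Now $|V(z)|\le|W^0_1|+4\sup_s|\Lambda_s|$. Both terms are square integrable, and their laws do not depend on $N$ or $z$. So the variables $V(z)^2$ are uniformly integrable, and the second part of \eqref{disp} holds for large $K$.

\textbf{Step 2 (recovering $V$ from terminal statistics).} Let $H(y,a):=\frac14(y^4-6ay^2+3a^2)$. By It\^o's formula,
\[
U_j:=H(y_1,a_1)+jy_1=\int_0^1(h_t+j)|z_t|\,dW^0_t,\qquad j\in\{-1,0,1\}.
\]
Suppose that $z=D^0\chi$ with $|\chi|\le K$. Then $a_1$ is at most the quadratic variation of the bounded martingale $\e[\chi|\f_t]$. By the Burkholder--Davis--Gundy inequality, every moment of $a_1$ and of $\sup_t|y_t|$ is bounded in terms of $K$ alone. So $D^0U_j=(h+j)|z|$, and $\e U_j^4\le C_K^2$ for some $C_K>0$. Put $K':=96C_K/c_0$. Then
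\begin{equation}\label{clip}
\big\|U_j-[U_j]_{K'}\big\|_2\le C_K/K'=c_0/96 .
\end{equation}
Define $F$ on $\xr$ by
\begin{align*}
F_1=-F_2&:=\big[\tfrac12B_0+4(B_3-2B_4+B_5)\big]_K,\\
F_{4+j}&:=\big[H\big(B_1+B_2,\tfrac15(A_1+A_2)\big)+j(B_1+B_2)\big]_{K'},\qquad j\in\{-1,0,1\}.
\end{align*}

Suppose that $\|\zeta-F(\Xi(\zeta))\|_2\to0$ along some sequence of pairs $(N,\zeta)$. Let $\chi:=F_1(\Xi(\zeta))$ and $z:=D^0\chi$. By \eqref{rep}, $\|D^0\zeta_1-z\|+\|D^0\zeta_2+z\|\to0$. By \eqref{theta},
\[
B_1+B_2-y_1\to0\ \text{ in }L^2,\qquad\tfrac15(A_1+A_2)-a_1\to0\ \text{ in }L^1 .
\]
The pairs $(y_1,a_1)$ are tight. So $F_{4+j}(\Xi(\zeta))-[U_j]_{K'}$ tends to $0$ in probability and, being bounded, in $L^2$. With \eqref{clip}, this gives $\limsup\|\zeta_{4+j}-U_j\|_2\le c_0/96$. Since $\theta(D^0U_j)=\theta(h+j)|z|$,
\[
\limsup\Big\|B_{4+j}-\int_0^1\theta(h_t+j)|z_t|\,dW^0_t\Big\|_2\le\frac{c_0}{48}.
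\]
The last identity in \eqref{theta} now yields $\limsup\|\chi-[V(z)]_K\|_2\le16\cdot c_0/48=c_0/3$. By the second part of \eqref{disp}, $\limsup\|\chi-V(z)\|_2\le2c_0/3$. But $\|\chi-V(z)\|_2\ge\|z-D^0V(z)\|\ge c_0$, a contradiction.
\end{proof}

Next we make the obstruction a superposition of sign functions of Gaussian statistics. The device is that of one-layer threshold networks (compare Cybenko \cite{Cy}), but we need a uniform bound as well, so we give the proof.

Let $\gamma(b,a):=\e|b+\sqrt aZ|$ and $A_0:=4$. Define
\[
\Gamma:\xr\to\br^{12},\qquad\Gamma:=\tfrac16\big(B_k,\gamma(B_k,A_k)\big)_{0\le k\le5}.
\]
For $s\in\br^{12}$, let $s_*=e_*\cdot s$ be its second coordinate. Thus
\begin{equation}\label{star}
\Gamma_*=\tfrac16\gamma(B_0,4)\ge\tfrac13\e|Z|>\tfrac14 .
\end{equation}

\begin{lemma}\label{lem:ridge}
There exist a finite union $I\subset(1,2)$ of disjoint closed intervals, smooth functions $w_1,\dots,w_5$ vanishing outside $I$, and a continuous piecewise affine $\psi:[0,3]\to\br^{12}$ vanishing outside $(1,2)$, with the following properties.
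\begin{itemize}
\item[(i)] On each component of $I$, $\dot\psi$ is a nonzero constant multiple of $e_*$.
\item[(ii)] The bounded map $G:\br^{12}\to\br^5$ given by $G_k(s):=\int_Iw_k(t)\sgn(\psi(t)\cdot s)\,dt$ is continuous on $\{s_*>0\}$, and $G\circ\Gamma$ is an obstruction.
\end{itemize}
\end{lemma}

\begin{proof}
We first record a stability property. Let $F$ be an obstruction, and let $F^p\to F$ locally uniformly, with the $F^p$ continuous and uniformly bounded. Then $F^p$ is an obstruction for large $p$. Otherwise, along a subsequence, there are $\zeta^p$ with $\|\zeta^p-F^p(\Xi(\zeta^p))\|_2\to0$. They are bounded in $L^2$, so the $\Xi(\zeta^p)$ are tight and $(F^p-F)(\Xi(\zeta^p))\to0$ in $L^2$. This is impossible, since $F$ is an obstruction.

For $a>0$ we have $\gamma-b\gamma_b=2a\gamma_a=\sqrt a\,\e[Z\sgn(b+\sqrt aZ)]>0$. So $b/\gamma(b,4)$ is strictly increasing in $b$, and $\gamma(b,a)$ is strictly increasing in $a$. Hence the continuous map $\iota:=\Gamma/\Gamma_*$ is injective: it determines $B_0$, then $\Gamma_*$, and then each $(B_k,A_k)$.

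Take $F$ from Proposition~\ref{prop:obs}, let $R:=\sup|F|$, and let $\xr_p$ be the part of $\xr$ in the closed ball of radius $p$. Finite sums of terms $c\cos(\lambda\cdot s+\varphi)$ form an algebra $\mathcal T$ of bounded functions on $\br^{12}$, which contains the constants and separates points. By the Stone--Weierstrass theorem, there is $P_k\in\mathcal T$ with $|P_k\circ\iota-F_k|\le1/p$ on $\xr_p$. Compose $P_k$ with a polynomial that is within $1/p$ of $[\,\cdot\,]_R$ on the range of $P_k$. The result lies in $\mathcal T$, is bounded by $R+1$, and has error at most $2/p$ on $\xr_p$. By stability, $P\circ\iota$ is an obstruction for some $P\in\mathcal T^5$.

Fix this $P$. Multiply each term $c\cos(\lambda\cdot s+\varphi)$ in it by $\chi(\lambda\cdot s/p)$, where $\chi\in C_c^\infty(\br)$ equals $1$ near $0$, and apply stability again. We obtain an obstruction with components
\[
\sum_{j=1}^J\varphi_{kj}(\lambda_j\cdot\iota),\qquad\lambda_j\in\br^{12},\quad\varphi_{kj}\in C_c^\infty(\br).
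\]

Choose disjoint closed intervals $I_1,\dots,I_J\subset(1,2)$ with union $I$. Let $r_j$ be an increasing affine function such that the interior of $r_j(I_j)$ contains the supports of all $\varphi_{kj}$. On $I_j$ set
\[
\psi(t):=\lambda_j-r_j(t)e_*,\qquad w_k(t):=\frac12\frac d{dt}\varphi_{kj}(r_j(t)).
\]
Extend $w_k$ by zero and $\psi$ piecewise affinely. Then (i) holds. For $s_*>0$,
\[
G_k(s)=\sum_j\frac12\int_\br\varphi_{kj}'(r)\sgn\Big(\frac{\lambda_j\cdot s}{s_*}-r\Big)dr=\sum_j\varphi_{kj}\Big(\frac{\lambda_j\cdot s}{s_*}\Big),
\]
which proves (ii).
\end{proof}

\subsection{Construction of the game}
Fix $I,\psi,w_1,\dots,w_5$ and $G$ as in Lemma~\ref{lem:ridge}. We define a game $\mathbf G_n$ for each integer $n\ge1$. The example will be $\mathbf G_n$ for one large $n$.

Let $T=3$, and let the $\xi^i$ be uniform on $\{0,\dots,5\}$. We call $\xi^i$ the type of minor agent $i$. Let $\rho$ be the odd function with $\rho(y)=y\wedge(\frac12-y)^+$ for $y\ge0$. Put
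\begin{gather*}
\Sigma(y):=\big(\rho(y-k),|\rho(y-k)|\big)_{0\le k\le5},\qquad w_0(t):=n(t-2)^+,\qquad\bw(t):=\big(w_k(t),0\big)_{0\le k\le5},\\
q(t,y):=\big(\dot\psi(t)+\dot\bw(t)\big)\cdot\Sigma(y),\qquad\eta(r):=\int_0^r[s]_{3\sup|q|}\,ds,\qquad\ell(u):=\tfrac14(u^+)^2+\tfrac12(u^-)^2,
\end{gather*}
where dots denote right derivatives. The dynamics and costs of $\mathbf G_n$ are
\begin{equation}\label{game}
\left\{
\begin{aligned}
dX^0_t&=\Big(u^0_t-\dot\bw(t)\cdot\int\Sigma(y)\,m^N_t(dy)\Big)dt,\\
dX^i_t&=\one_{[0,1]}(t)\,u^i_t\,\big(n^{-1}dt+dW^i_t+dW^0_t\big),\\
J_0&=\e\int_0^3\Big(\tfrac12|u^0_t|^2+\int\eta\big(u^0_t-2q(t,y)\big)\,m^N_t(dy)\Big)dt,\\
J_i&=\e\Big[\int_0^3\ell(u^i_t)\,dt+\int_1^2\dist(X^0_t,\bz)\,dt+X^0_3\Big].
\end{aligned}
\right.
\end{equation}

The map $\Sigma$ is bounded and Lipschitz, and $\eta$ is convex and Lipschitz with Lipschitz derivative. The minor dynamics and costs do not involve $m$. The minor costs do not involve $x$ either, and $x^0$ enters them only through additive $1$-Lipschitz terms. Hence (H1)--(H6) hold for some $L$ depending on $n$, with $C_{f^0}=\frac12$, $C_f=\frac14$ and $L_m=l_{x^0}=0$.

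The function $\ell$ is positively homogeneous of degree two, and $\ell'(\theta(z))=z$. Therefore
\begin{equation}\label{ell}
\ell(u)-zu\ge\ell(\theta(z))-z\theta(z)+\tfrac14|u-\theta(z)|^2,\qquad u,z\in\br .
\end{equation}

\subsection{Nonexistence of approximate Nash equilibria}
\begin{theorem}\label{thm:game}
For every sufficiently large $n$, the game $\mathbf G_n$ satisfies $\liminf_{N\to\infty}N^2\epsilon_N^*>0$ under both information structures.
\end{theorem}

\begin{proof}
Suppose not. Then, for one of the information structures and infinitely many $n$, there are $N=N(n)\ge n^2$ and a $(nN^2)^{-1}$-Nash equilibrium $\bu$ of $\mathbf G_n$. All limits below are taken along this sequence, and the constants $C$ do not depend on $n$, $N$ or $i$. We will produce approximate solutions of $\zeta=G(\Gamma(\Xi(\zeta)))$.

\textbf{Step 1 (rescaling).} For $i\ge1$ set $v^i:=Nu^i$. For $v\in\ur_i$ put
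\[
Y^i(v):=\int_0^1v_t\big(n^{-1}dt+dW^i_t+dW^0_t\big),\qquad r^i_k(v):=N\rho\big(\xi^i+N^{-1}Y^i(v)-k\big).
\]
Then $\|Y^i(v)\|_2\le3\|v\|$. Under the control $v/N$, agent $i$ stays at $\xi^i+Y^i(v)/N$ from time $1$ on. We have $\sum_k|\rho(y-k)|\le\dist(y,\bz)$, and $\rho(y)=y$ for $|y|\le\frac14$. Hence
\begin{equation}\label{loc}
\sum_{k=0}^5|r^i_k(v)|\le|Y^i(v)|,\qquad\sum_{k=0}^5\big|r^i_k(v)-\one_{\{\xi^i=k\}}Y^i(v)\big|\le\frac{8|Y^i(v)|^2}N .
\end{equation}

If agent $i$ switches from $u^i$ to $v/N$, then $X^0_t$ changes by $-N^{-2}\sum_kw_k(t)(r^i_k(v)-r^i_k(v^i))$. Multiply the Nash inequality by $N^2$, and use \eqref{loc}, $w_0(3)=n$ and $N\ge n^2$. For every $v\in\ur_i$ we get
\begin{equation}\label{nash}
-\frac1n\le\e\int_0^3\big(\ell(v_t)-\ell(v^i_t)\big)dt-\e\Big[\one_{\{\xi^i=0\}}\int_0^1(v_t-v^i_t)dt\Big]+\mathcal R_i(v)+\frac Cn\big(\|v\|^2+\|v^i\|^2\big).
\end{equation}
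Here $X^0$ denotes the major state under $\bu$, and
\[
\mathcal R_i(v):=N^2\,\e\int_I\Big(\dist\big(X^0_t-N^{-2}\Delta_t,\bz\big)-\dist(X^0_t,\bz)\Big)dt,\qquad\Delta_t:=w_{\xi^i}(t)\,Y^i(v-v^i).
\]
Since $w_0=0$ on $I$, we have $|\mathcal R_i(v)|\le C\|v-v^i\|$. Taking $v=0$ in \eqref{nash} gives
\[
\tfrac14\|v^i\|^2\le n^{-1}+C\|v^i\|+Cn^{-1}\|v^i\|^2 .
\]
So $\max_i\|v^i\|\le C$ for large $n$.

\textbf{Step 2 (the population statistics).} Define
\[
\hat S:=\sum_{i=1}^N\Sigma(X^i_1)=\frac1N\sum_{i=1}^N\big(r^i_k(v^i),|r^i_k(v^i)|\big)_{0\le k\le5},\qquad S:=\e[\hat S|\f^0_1].
\]
By \eqref{loc}, $\|\Sigma(X^i_1)\|_2\le C/N$. Under full information, $S=\hat S$. Under decentralized information, $X^1_1,\dots,X^N_1$ are conditionally independent given $\f^0_1$. In both cases,
\begin{equation}\label{S}
\|S\|_2\le C,\qquad\|S-\hat S\|_2\le CN^{-1/2}.
\end{equation}

We will use the following observation twice. Let $0\le k\le5$, and let $\vartheta\in\lr^2_\f(0,1)$, which may depend on $n$, satisfy
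\begin{equation}\label{close}
\|\vartheta\|\le C,\qquad\frac1N\sum_{i=1}^N\big\|\one_{\{\xi^i=k\}}(v^i-\vartheta)\big\|\to0 .
\end{equation}
By \eqref{loc}, the $L^1$-distance from $r^i_k(v^i)$ to $\one_{\{\xi^i=k\}}\int_0^1\vartheta\,d(W^0+W^i)$ tends to $0$ on average over $i$. Let $S^{(k)}$ be the pair of coordinates of $S$ with index $k$. Lemma~\ref{lem:lln} below and \eqref{S} then give
\begin{equation}\label{transfer}
S^{(k)}-\tfrac16\big(B,\gamma(B,A)\big)\to0\ \text{ in }L^1,\qquad\text{where }B=\int_0^1\vartheta\,dW^0,\quad A=\int_0^1\vartheta^2dt .
\end{equation}

\textbf{Step 3 (agents of type $0$).} In \eqref{nash}, take $v=2\cdot\one_{[0,1]}$ on $\{\xi^i=0\}$ and $v=v^i$ elsewhere. Then $\Delta=0$ on $I$, so $\mathcal R_i(v)=0$. By \eqref{ell} with $z=\one_{[0,1]}(t)$,
\[
\big\|\one_{\{\xi^i=0\}}(v^i-2\cdot\one_{[0,1]})\big\|^2\le C/n .
\]
Thus \eqref{transfer} holds for $k=0$ with $(B,A)=(2W^0_1,4)$. By \eqref{star},
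\begin{equation}\label{positive}
\p\big(S_*\ge\tfrac14\big)\to1 .
\end{equation}

\textbf{Step 4 (the major agent).} We have $q=0$ before time $1$. After time $1$ we have $m^N_t=m^N_1$ and $\e[\hat S|\f^0_t]=S$. Hence
\[
\bar u^0_t:=\e\Big[\int q(t,y)\,m^N_t(dy)\,\Big|\,\f^0_t\Big]=\frac1N\big(\dot\psi(t)+\dot\bw(t)\big)\cdot S
\]
defines an element of $\ur_0$. Since $|\bar u^0-2q|\le3\sup|q|$, the derivative of the major running cost at $\bar u^0_t$ is $2\bar u^0_t-2\int q\,dm^N_t$. Its conditional expectation given $\f^0_t$ is zero. By strong convexity,
\[
\tfrac12\|u^0-\bar u^0\|^2\le J_0(u^0|u^{-0})-J_0(\bar u^0|u^{-0})\le(nN^2)^{-1}.
\]
Put $x_t:=N(X^0_t-\xi^0)$. For $t\in[1,2]$,
\[
x_t=\psi(t)\cdot S+\bw(t)\cdot(S-\hat S)+N\int_0^t(u^0_s-\bar u^0_s)ds .
\]
On $[1,2]$ the function $\bw$ does not depend on $n$. So \eqref{S} gives
\begin{equation}\label{sweep}
\e\sup_{1\le t\le2}|x_t-\psi(t)\cdot S|^2\to0 .
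\end{equation}

\textbf{Step 5 (linearizing the minor cost).} Let
\[
\mathcal E:=\big\{(t,\omega)\in I\times\Omega:\ N^{-1/2}\le x_t\sgn(\psi(t)\cdot S)\le N/4\big\}.
\]
On $\{S_*\ge\frac14\}$, Lemma~\ref{lem:ridge}(i) shows that $\{t\in I:|\psi(t)\cdot S|\le r\}$ has Lebesgue measure at most $Cr$, for every $r>0$. Together with \eqref{S}, \eqref{positive} and \eqref{sweep}, this shows that the $dt\otimes\p$-measure of $(I\times\Omega)\setminus\mathcal E$ tends to $0$.

Recall that $\xi^0\in\bz$. On $\mathcal E\cap\{|\Delta_t|\le N^{1/2}\}$, the numbers $x_t/N$ and $x_t/N-\Delta_t/N^2$ both lie in $[0,\frac12]$ or both lie in $[-\frac12,0]$. On that set, therefore,
\[
N^2\Big(\dist\big(X^0_t-N^{-2}\Delta_t,\bz\big)-\dist(X^0_t,\bz)\Big)=-\Delta_t\sgn(\psi(t)\cdot S).
\]
Elsewhere the two sides differ by at most $2|\Delta_t|$. Define the bounded $\f^0_1$-measurable vector
\[
\zeta:=G(S).
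\]
By the Cauchy--Schwarz and Chebyshev inequalities, and then by \eqref{rep} and the It\^o isometry,
\begin{equation}\label{linear}
\begin{split}
\mathcal R_i(v)&=-\sum_{k=1}^5\e\big[\one_{\{\xi^i=k\}}\,\zeta_k\,Y^i(v-v^i)\big]+o(1)\\
&=-\sum_{k=1}^5\e\Big[\one_{\{\xi^i=k\}}\int_0^1(v_t-v^i_t)\big(D^0_t\zeta_k+D^i_t\zeta_k\big)dt\Big]+o(1),
\end{split}
\end{equation}
uniformly in $i$ and in $v$ with $\|v\|\le C$. The drift part of $Y^i$ contributes $\mathcal O(1/n)$, which is included in the last $o(1)$.

\textbf{Step 6 (the other types, and the contradiction).} Let
\[
z^i:=\one_{\{\xi^i=0\}}\one_{[0,1]}+\sum_{k=1}^5\one_{\{\xi^i=k\}}D^0\zeta_k .
\]
Then $v:=\theta(z^i)$ belongs to $\ur_i$, and $\|v\|\le C$. Insert this $v$ in \eqref{nash}. By \eqref{linear} and \eqref{ell},
\[
\tfrac14\|v^i-\theta(z^i)\|^2\le C\sum_{k=1}^5\|D^i\zeta_k\|+o(1),
\]
uniformly in $i$. By \eqref{rep}, $\frac1N\sum_{i=1}^N\|D^i\zeta_k\|\le N^{-1/2}\|\zeta_k\|_2\to0$. So \eqref{close}, and hence \eqref{transfer}, holds for $1\le k\le5$ with $\vartheta=\theta(D^0\zeta_k)$. Together with Step 3, this says that
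\[
S-\Gamma(\Xi(\zeta))\to0\quad\text{in }L^1 .
\]
The vectors $\Gamma(\Xi(\zeta))$ are tight and lie in $\{s_*\ge\frac14\}$. The map $G$ is bounded, and it is continuous on $\{s_*>0\}$. Therefore
\[
\big\|\zeta-G(\Gamma(\Xi(\zeta)))\big\|_2=\big\|G(S)-G(\Gamma(\Xi(\zeta)))\big\|_2\to0 .
\]
This contradicts Lemma~\ref{lem:ridge}(ii).
\end{proof}

Step 2 relied on the following law of large numbers, in which the common integrand may depend on all the noises.

\begin{lemma}\label{lem:lln}
Fix $R>0$ and $0\le k\le5$, and let $p_i:=\frac6N\one_{\{\xi^i=k\}}$. For each $N$, let $\vartheta\in\lr^2_\f(0,1)$ satisfy $\|\vartheta\|\le R$. Put $M^i_t:=\int_0^t\vartheta\,dW^i$, $B:=M^0_1$ and $A:=\int_0^1\vartheta^2dt$. Then, as $N\to\infty$,
\[
\sum_{i=1}^Np_i(B+M^i_1)-B\to0\quad\text{and}\quad\sum_{i=1}^Np_i|B+M^i_1|-\gamma(B,A)\to0\qquad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
We have $\e|\sum_ip_i-1|^2=5/N$. The $p_i$ are $\f_0$-measurable and the $M^i$ are orthogonal, so $\e|\sum_ip_iM^i_1|^2\le36R^2/N$. This proves the first limit.

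Fix $\lambda,r>0$. Let $a_t:=\int_0^t\vartheta^2ds$ and $\tau:=1\wedge\inf\{t:a_t\ge r\}$. The processes $\exp(\mathrm i\lambda M^i_{t\wedge\tau}+\frac12\lambda^2a_{t\wedge\tau})$ are orthogonal martingales, start from $1$, and are bounded by $e^{\lambda^2r/2}$. Also $\tau=1$ on $\{A<r\}$, and $\p(A\ge r)\le R^2/r$. Hence
\[
\e\Big|\sum_ip_ie^{\mathrm i\lambda M^i_1}-e^{-\lambda^2A/2}\Big|\le\frac{7R^2}r+\frac{6e^{\lambda^2r/2}+\sqrt5}{\sqrt N}.
\]
Let $N\to\infty$ and then $r\to\infty$. Multiplying by $e^{\mathrm i\lambda B}$ and taking real parts, we find that for every $\lambda>0$
\[
d_N(\lambda):=\e\Big|\sum_ip_i\big(1-\cos(\lambda(B+M^i_1))\big)-\big(1-e^{-\lambda^2A/2}\cos(\lambda B)\big)\Big|\to0 .
\]
The bounds on the second moments give $d_N(\lambda)\le C_R(\lambda^2\wedge1)$. Since $|y|=\frac2\pi\int_0^\infty(1-\cos\lambda y)\lambda^{-2}d\lambda$, the $L^1$-norm in the second limit is at most $\frac2\pi\int_0^\infty d_N(\lambda)\lambda^{-2}d\lambda$. This tends to $0$ by dominated convergence.
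\end{proof}

\begin{remark}
Additional randomization does not remove the barrier. Suppose that all agents observe a public random variable at time $0$, and that each minor agent also observes a private one. Suppose that these variables are independent of each other and of the original data. Then \eqref{rep} and the conditional independence in Step 2 still hold, so the proof of Theorem~\ref{thm:lower} applies to the enlarged filtrations.
\end{remark}

\begin{remark}
Smoothness without bounds on the higher derivatives does not improve Theorem~\ref{thm:upper}. Fix $N\ge N_1$, and convolve $\Sigma$, $\eta$, $\ell$ and $\dist(\cdot,\bz)$ in \eqref{game} with a narrow even mollifier. Then (H1)--(H6) hold with constants independent of the width, and each $J_i$ changes by an arbitrarily small amount, uniformly over all profiles. The resulting game depends on $N$, is $C^\infty$ in the states and controls, and satisfies $\epsilon^*_N\ge\frac c2N^{-2}$.
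\end{remark}

\end{document}
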